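# Which Besov smoothness of a random wavelet series is determined by finitely many X-ray images?

Claude

*Autonomous unpublished manuscript*

ABSTRACT

The empirical Bayes approach to X-ray tomography chooses the smoothness of a Besov prior from the projection images. We determine when the images contain this information. The object is a wavelet series in $\mathbb R^n$, $n\ge2$, whose coefficients are independent, symmetric and identically distributed within each scale, with otherwise unknown distributions. It has positive Sobolev smoothness, the wavelets are sufficiently regular, and the data are parallel-beam images of a slab. Let $s(p)$ be the critical smoothness of the object in the spaces $B^s_{p,p}$. One noiseless image determines $s(p)$ if $p$ is an even integer and $p\le n+1$. For every other $p\in[1,\infty]$, no finite number of images does. Under the additional condition $s(\infty)\ge s(2)-1/2$, we find all the information on the function $s$ that finitely many images determine. In the Bernoulli–Gaussian model, one image determines both decay exponents if $n\ge3$, whereas in the plane sparsity exponents below $1/2$ cannot be identified.

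Keywords: tomography, wavelets, Besov space, empirical Bayes, identifiability.

2020 Mathematics Subject Classification: 65R32, 44A12, 62C12, 42C40.

## 1 Introduction

In sparse-angle tomography, an attenuation coefficient $f$ is observed through a few projection images

$$P_{\theta_1}f,\ \ldots,\ P_{\theta_R}f. \tag{1.1}$$

Even without noise, these data do not determine $f$ (Smith, Solmon and Wagner, 1977), so the reconstruction depends on a prior. Wavelet-based priors in Besov spaces $B^s_p=B^s_{p,p}$ are a standard choice (Lassas, Saksman and Siltanen, 2009). For a given $p$, one would like to learn from (1.1) the critical smoothness

$$s(p)=\sup\{\sigma: f\in B^\sigma_p\text{ locally}\}.$$

This was proposed by Vänskä, Lassas and Siltanen (2009). They model the wavelet coefficients as independent random variables with one distribution per scale, estimate the smoothness of an X-ray image, and subtract $1/2$. Under further assumptions on the distributions, they derive this value as a lower bound for the smoothness of $f$. They recommend a version of the method in which no shape is assumed for the distributions.

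We ask whether *any* method can find $s(p)$ in this setting. We consider symmetric distributions and parallel-beam images of a slab in $\mathbb R^n$, and we assume $0<s(2)<r-n$, where $r$ is the regularity of the wavelets. The results are the following.

(a) **The determined exponents.** Finitely many images determine $s(p)$ if and only if $p$ is an even integer and $p\le n+1$. In that case one noiseless image suffices, from any direction crossing the slab and on any detector (Theorem 7.1). Thus only $s(2)$ is determined in the plane, and exactly $s(2)$ and $s(4)$ are determined in three dimensions.

(b) **A complete set of invariants.** One image determines the numbers

$$I_k=\min\Big\{s(k),\ s(2)-\frac12+\frac{n+1}{2k}\Big\},\qquad k=2,4,6,\ldots$$

(Theorem 4.1). If $s(\infty)\ge s(2)-1/2$, finitely many images determine nothing else about the function $s$ (Theorem 6.1). This condition holds for every bounded object with $s(2)\le 1/2$, the Sobolev smoothness of a jump. Under it we obtain the exact range of $s(p)$, $1\le p<2$, that is compatible with the invariants (Corollary 7.2).

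(c) **The threshold distribution model.** In the model of Abramovich, Sapatinas and Silverman (1998), a fraction of order $2^{-\beta j}$ of the coefficients on scale $j$ are Gaussian and the rest vanish. If $n\ge3$, one image determines the whole function $s$ within this model. If $n=2$, the exponents $\beta<1/2$ cannot be identified from finitely many images (Theorem 7.3).

The Besov regularity of a directly observed random wavelet series is well understood (Abramovich et al., 1998; Aubry and Jaffard, 2002; Horst, Jahn and Voigtlaender, 2024). The case $p=2$ of (a) is essentially the half-derivative rule above. See also Mayboroda and Spergel (2025), who use second moments of projected wavelet coefficients to estimate fractal dimensions. Kekkonen and Tataris (2026) select sparsity hyperparameters from data in regression and deconvolution.

The closest statistical work is that of Fan, Shen, Wang and Wu (2026), who estimate a fixed sub-Gaussian prior in a noisy linear model with $d$ unknowns. Under conditions on the design, they show by moment estimation and moment matching that $d^{1-o(1)}$ measurements are necessary and sufficient. They note that their general bound for an individual moment is not tight. Here we need the exact threshold for each moment. Moreover, there are infinitely many interacting scales, no tail assumptions, and no measurement noise to smooth the distribution of the data. A special role of even exponents in estimating $L^p$ norms was found in the white noise model by Lepski, Nemirovski and Spokoiny (1999). There it affects the rate of convergence, while here it decides identifiability.

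The number $n+1$ has a simple explanation. At resolution $N$, an image consists of about $N^{n-1}$ sums of $N$ coefficients. Summation multiplies the normalized $k$th cumulant by $N^{1-k/2}$, and the sampling error is $N^{-(n-1)/2}$. These are equal when $k=n+1$.

## 2 Wavelet notation and the measurement

Let $n\ge2$ and $r\ge n+1$. Let $\psi^0=\phi$ and $\psi^1=\psi$ be a real, compactly supported, orthonormal scaling function and mother wavelet. We assume that both are of class $C^r$ and that $\psi$ has $r$ vanishing moments. For $\ell\in\{0,1\}^n$ put $\psi^\ell(x)=\prod_i\psi^{\ell_i}(x_i)$, and set

$$\Psi_\lambda(x)=\psi^\ell(2^jx-m),\qquad \lambda=(j,m,\ell),\quad j\ge0,\quad m\in\mathbb Z^n,$$

where $\ell\neq0$ unless $j=0$. The functions $2^{jn/2}\Psi_\lambda$ form an orthonormal basis of $L^2(\mathbb R^n)$.

A *model* is a sequence $\mu=(\mu_j)$ of symmetric probability distributions on $\mathbb R$. The corresponding object is

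$$f=\sum_\lambda X_\lambda\Psi_\lambda,\qquad X_\lambda\sim\mu_j\ \text{ independent}. \tag{2.1}$$

A *view* consists of a slope $\theta\in\mathbb R^{n-1}$ and a detector $U\subset\mathbb R^{n-1}$, which is a nonempty bounded open set. It produces the image

$$P_\theta f(y)=\int_0^1f(y+t\theta,t)\,dt,\qquad y\in U, \tag{2.2}$$

regarded as an element of $L^2(U)$. The view $\theta=0$, $U=\,]0,1[^{n-1}$ is the projection of the unit cube along an axis.

We write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. The centered normal distribution with variance $v$ is $\mathcal N(0,v)$, and TV is the total variation distance. The positive constants $c$ and $C$ do not depend on the scales.

## 3 Wavelet distribution models and smoothness profiles

Let $\Lambda_j$ be a set of indices on scale $j$, with $\#\Lambda_j\asymp2^{jn}$ as $j\to\infty$. Define

$$s_\mu(p)=\liminf_{j\to\infty}\ -\frac1j\log_2\Big(\frac1{\#\Lambda_j}\sum_{\lambda\in\Lambda_j}|X_\lambda|^p\Big)^{1/p},\qquad 1\le p\le\infty, \tag{3.1}$$

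with the maximum when $p=\infty$. For finite $p$, this is the supremum of those $\sigma$ for which

$$\sum_j\sum_{\lambda\in\Lambda_j}2^{j(\sigma p-n)}|X_\lambda|^p<\infty. \tag{3.2}$$

A series of independent variables $Y_i\ge0$ converges almost surely if $\sum\mathbb E\min(Y_i,1)<\infty$, and diverges almost surely otherwise (Kallenberg, 1997, Proposition 3.14, and the zero-one law). Hence $s_\mu(p)$ is almost surely a constant, which does not depend on the choice of the sets $\Lambda_j$. The same holds for $p=\infty$, because $0\le s_\mu(p)-s_\mu(\infty)\le n/p$.

We call $\mu$ *admissible* if $0<s_\mu(2)<r-n$. Then (2.1) converges in $L^2_{\rm loc}$ almost surely. By the wavelet characterization of Besov spaces (Meyer, 1992), $s_\mu(p)$ is the critical smoothness of $f$.

A *profile* is a function $s:[1,\infty]\to\mathbb R$ with $0<s(2)<r-n$ that is concave, nondecreasing and $n$-Lipschitz as a function of $1/p\in[0,1]$. By (3.1), Hölder's inequality and the monotonicity of $\ell^p$ norms, $s_\mu$ is a profile for every admissible $\mu$. For even $k\ge2$ put

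$$\delta_k=\frac{k-n-1}{2k},\qquad I_k(s)=\min\{s(k),\,s(2)-\delta_k\}. \tag{3.3}$$

Since $s(k)\le s(2)$, we may replace $\delta_k$ by $\delta_k^+=\max(\delta_k,0)$ in the definition of $I_k$. In particular, $I_k(s)=s(k)$ for $k\le n+1$.

We call a profile *diffuse* if

$$s(\infty)\ge s(2)-\tfrac12. \tag{3.4}$$

This property is determined by the invariants, since

$$\lim_{k\to\infty}I_k(s)=\min\{s(\infty),\,s(2)-\tfrac12\}. \tag{3.5}$$

## 4 Estimating the invariants from one X-ray image

Fix a view $(\theta,U)$ and an even $k\ge2$. We write $e=(1,0,\ldots,0)$ in any dimension. Define

$$\varphi(y)=\int_{\mathbb R}\psi^e(y+t\theta,t)\,dt.$$

This function is compactly supported and orthogonal to polynomials of degree less than $r$. It is not zero, because its Fourier transform $\widehat{\psi^e}(\eta,-\theta\cdot\eta)$ is a product of nonzero entire functions.

Choose an integer $j_1\ge 0$ and a closed cube $U_1$ such that the translates $U_1+l2^{-j_1}e$, $0\le l<k$, are disjoint subsets of $U$. Let $U_0$ be a smaller concentric cube. For a large integer $J$ put $N=2^J$, and let $a$ run over the $M\asymp N^{n-1}$ points of $\mathbb Z^{n-1}\cap NU_0$. With $\omega=\exp(2\pi i/k)$, define

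$$Z_a=N^{n-1}\sum_{l=0}^{k-1}\omega^l\int P_\theta f(y+l2^{-j_1}e)\,\varphi(Ny-a)\,dy,$$

$$V_J=\frac{N^{k-1}}M\Big(\Big|\sum_aZ_a^k\Big|+\max_a|Z_a|^k\Big),\qquad \hat s_k=\liminf_{J\to\infty}\,-\frac{\log_2V_J}{kJ}. \tag{4.1}$$

For large $J$, these quantities use only the image on $U$. The roots of unity come from the cumulant formula of Good (1975). The maximum handles models in which a few coefficients dominate a scale.

**Theorem 4.1.** *For every admissible model $\mu$, almost surely $\hat s_2=s_\mu(2)$ and*

$$I_k(s_\mu)=\min\{\hat s_k,\ \hat s_2-\delta_k^+\},\qquad k=2,4,6,\ldots$$

*Proof.* Write $s=s_\mu$ and fix $0<\epsilon<1$. Let $\Lambda_j$ consist of the indices on scale $j$ whose wavelet supports meet $\{(y+t\theta,t):y\in U_1,\ 0\le t\le1\}$. For $j\ge j_1$, let $\lambda[l]$ be the index of the translate of $\Psi_\lambda$ by $l2^{-j_1}e$. There is $j_2\ge j_1$ such that, for $j\ge j_2$, the indices $\lambda[l]$ with $\lambda\in\Lambda_j$ and $0\le l<k$ are all different.

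*Step 1: truncation.* Put $X'_\lambda=X_\lambda$ if $|X_\lambda|\le2^{-j(s(\infty)-\epsilon)}$, and $X'_\lambda=0$ otherwise. By (3.1), this almost surely changes only finitely many of the coefficients that affect the image.

The series (3.2), with $X'_\lambda$ and $\sigma=s(p)-\epsilon$, converges almost surely. Its terms are at most one, because $s(p)-s(\infty)\le n/p$. Hence the series of expectations converges, and

$$\|X'_\lambda\|_p\le C2^{-j(s(p)-\epsilon)},\qquad p=2,\,k,\,2k. \tag{4.2}$$

On the other hand,

$$\|X'_\lambda\|_k\ge2^{-j(s(k)+\epsilon)}\quad\text{on infinitely many scales }j, \tag{4.3}$$

since otherwise (3.2) would hold with $p=k$ and $\sigma=s(k)+\epsilon/2$.

Set

$$b_{a\lambda}=N^{n-1}\int P_\theta\Psi_\lambda(y)\varphi(Ny-a)\,dy,\qquad \xi_\lambda=\sum_{l=0}^{k-1}\omega^lX'_{\lambda[l]},\qquad Z'_a=\sum_{j\ge j_2}\sum_{\lambda\in\Lambda_j}b_{a\lambda}\xi_\lambda.$$

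The variables $\xi_\lambda$ are independent and centered. The difference $Z_a-Z'_a$ comes from finitely many wavelets, and their projections are $C^r$ functions. By the vanishing moments of $\varphi$, almost surely

$$\max_a|Z_a-Z'_a|=O(N^{-r}). \tag{4.4}$$

*Step 2: the matrix $(b_{a\lambda})$.* For $\lambda\in\Lambda_j$ we claim

$$\sum_a|b_{a\lambda}|\le B_j:=\frac CN\begin{cases}2^{-(J-j)(r-n)},&j\le J,\\ 2^{-(j-J)n},&j>J.\end{cases}$$

Indeed, $P_\theta\Psi_\lambda$ has a support of diameter at most $C2^{-j}$, and its derivatives of order $r$ are at most $C2^{j(r-1)}$. For $j\le J$ this gives $|b_{a\lambda}|\le C2^{j(r-1)}N^{-r}$, and at most $C2^{(J-j)(n-1)}$ terms are nonzero. For $j>J$ we have $|b_{a\lambda}|\le CN^{n-1}2^{-jn}$, and at most $C$ terms are nonzero.

For fixed $a$, at most $n_j=CN\max(1,2^{(j-J)n})$ indices $\lambda\in\Lambda_j$ have $b_{a\lambda}\neq0$. For $p=2,k,2k$,

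$$\sum_jn_jB_j^p\,2^{-jp(s(p)-\epsilon)}\le CQ_p^p,\qquad Q_p=N^{1/p-1-s(p)+\epsilon}. \tag{4.5}$$

The terms decrease geometrically on both sides of $j=J$, because

$$\frac np-\frac n2<s(p)<r-n.$$

For the same reason, (4.5) remains true if $s(p)$ is replaced by $s(2)$ on both sides.

We also need a lower bound. Let $\lambda=(J,m,e)$, where $m=(m',m_n)$ and $N/4\le m_n\le3N/4$. For large $J$ the wavelet is supported in the slab $0<x_n<1$, and

$$b_{a\lambda}=\frac1N\int\varphi(w+a-m'+m_n\theta)\,\varphi(w)\,dw.$$

Thus there is $\eta>0$ such that $b_{a\lambda}\ge c/N$ whenever $|a-m'+m_n\theta|<\eta$. The integers $m_n$ with $\operatorname{dist}(m_n\theta,\mathbb Z^{n-1})<\eta$ have bounded gaps, since they are return times of a torus rotation. Hence there is a set $\Lambda_J^*\subset\Lambda_J$ such that

$$\#\Lambda^*_J\asymp NM\asymp N^n,\qquad \max_a b_{a\lambda}\ge c/N\quad\text{for }\lambda\in\Lambda_J^*. \tag{4.6}$$

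*Step 3: the mean.* Let $T=M^{-1}\sum_a(Z'_a)^k$. The variables $\xi_\lambda$ and $\omega\xi_\lambda$ have the same distribution, so $\mathbb E\xi_\lambda^l=0$ for $0<l<k$. Therefore

$$\mathbb ET=\frac1M\sum_a\sum_\lambda b_{a\lambda}^k\,\mathbb E\xi^k_\lambda,$$

and the weights $b_{a\lambda}^k$ are nonnegative.

The number $\mathbb E\xi_\lambda^k$ is real, since $\xi_\lambda$ and $\overline{\xi_\lambda}$ have the same distribution. It equals $k\|X'_\lambda\|_k^k$ plus mixed terms. By symmetry, these vanish if $k=2$ and are at most $C\|X'_\lambda\|_{k-2}^k$ in modulus if $k\ge4$. Interpolating between the exponents $2$ and $k$, and using Young's inequality, we get

$$|\mathbb E\xi^k_\lambda|\le C\|X'_\lambda\|_k^k,\qquad \mathbb E\xi_\lambda^k\ge\|X'_\lambda\|_k^k-C\mathbf 1_{k>2}\|X'_\lambda\|_2^k.$$

Now (4.2) and (4.5) give

$$N^{k-1}|\mathbb ET|\le CN^{-k(s(k)-\epsilon)}. \tag{4.7}$$

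Using also (4.3) and (4.6), we obtain for infinitely many $J$

$$N^{k-1}\mathbb ET\ge cN^{-k(s(k)+\epsilon)}-C\mathbf 1_{k>2}N^{-k(s(2)-\epsilon)}. \tag{4.8}$$

*Step 4: the fluctuations.* We use two standard inequalities (Boucheron, Lugosi and Massart, 2013). Rosenthal's inequality states that independent centered variables satisfy

$$\Big\|\sum Y_i\Big\|_p\le C_p\Big[\Big(\sum\|Y_i\|_2^2\Big)^{1/2}+\Big(\sum\|Y_i\|_p^p\Big)^{1/p}\Big],\qquad p\ge2.$$

The Efron–Stein inequality states that $\mathbb E|T-\mathbb ET|^2\le\frac12\sum_\lambda\mathbb E|T-T^\lambda|^2$, where $T^\lambda$ is obtained by resampling $\xi_\lambda$.

Put $Q=Q_2+Q_{2k}$. By Rosenthal's inequality, the series $Z'_a$ converges in $L^{2k}$ and $\|Z'_a\|_{2k}\le CQ$. The same bound holds for $Z'_a-b_{a\lambda}\xi_\lambda$, which is independent of $\xi_\lambda$. From $|(w+v)^k-w^k|\le C(|v||w|^{k-1}+|v|^k)$ and Minkowski's inequality,

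$$\|T-T^\lambda\|_2\le\frac CM\big(B_j\|\xi_\lambda\|_2\,Q^{k-1}+B_j^k\|\xi_\lambda\|_{2k}^k\big).$$

At most $Mn_j$ indices on scale $j$ affect $T$. So (4.5) gives

$$\|T-\mathbb ET\|_2\le CM^{-1/2}Q^k.$$

The same bound holds for the $L^2$ norm of $M^{-1}\max_a|Z'_a|^k\le M^{-1}(\sum_a|Z'_a|^{2k})^{1/2}$.

Since $r>s(2)+n/2$, we have $N^{-r}\le CM^{-1/2}Q$. By (4.4), replacing $Z'_a$ by $Z_a$ changes $T$ and $M^{-1}\max_a|Z_a'|^k$ by

$$O(M^{-1/2}Q)\cdot\frac1M\sum_a(|Z'_a|+Q)^{k-1},$$

and the last factor has mean at most $CQ^{k-1}$. Finally,

$$N^{k-1}M^{-1/2}Q^k\le CN^{-k(\rho-\epsilon)},\qquad \rho=\min\Big\{s(2)-\delta_k,\ s(2k)+\frac n{2k}\Big\}.$$

Markov's inequality and the Borel–Cantelli lemma now give, almost surely,

$$V_J=N^{k-1}|\mathbb ET|+O(N^{-k(\rho-2\epsilon)}). \tag{4.9}$$

*Step 5: conclusion.* The Lipschitz property gives $s(2k)+n/(2k)\ge s(k)$. Letting $\epsilon\to0$ in (4.7) and (4.9), we obtain $\hat s_k\ge I_k(s)$. It remains to prove $\hat s_k\le s(k)$ when $k=2$ or $s(k)<s(2)-\delta_k^+$.

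If $s(2k)+n/(2k)>s(k)$, then $\rho>s(k)$; for $k=2$ we use here that $\delta_2<0$. For small $\epsilon$, the first term in (4.8) dominates the error terms in (4.8) and (4.9). Hence $\hat s_k\le s(k)$.

Otherwise the profile has slope $n$ on $[1/(2k),1/k]$. By concavity and the Lipschitz bound it has slope $n$ on $[0,1/k]$, so $s(\infty)=s(k)-n/k$. Apply (3.1) to the sets $\Lambda_J^*$. Almost surely, for infinitely many $J$ there are $\lambda\in\Lambda_J^*$ and $a$ with

$$|b_{a\lambda}X_\lambda|\ge cN^{-1-s(\infty)-\epsilon}.$$

Condition on the absolute values of all coefficients. For at least one of the two signs of $X_\lambda$, we have $|Z_a|\ge|b_{a\lambda}X_\lambda|$. By Fatou's lemma, this inequality holds for infinitely many of these $J$ with probability at least $1/2$.

The variable

$$\min\Big\{r,\ \liminf_J-\frac1J\log_2\max_a|Z_a|\Big\}$$

is unaffected by changing finitely many coefficients, so it is almost surely constant. The constant is at most $1+s(\infty)<r$. The maximum in (4.1) therefore gives $\hat s_k\le s(\infty)+n/k=s(k)$. □

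## 5 Comparing the distributions of X-ray data

Fix views $(\theta_i,U_i)$, $i=1,\ldots,R$, and denote the data by

$$\mathcal Pf=(P_{\theta_i}f)_{i}\in\mathcal Y=\bigoplus_iL^2(U_i).$$

We first show that each wavelet has the same projections as a function of much smaller norm. The proof is a quantitative form of the classical construction of invisible functions by a product of operators, one for each direction.

**Lemma 5.1.** *For each $\lambda$ on scale $j$ there is $g_\lambda\in H^r(\mathbb R^n)$ such that $\mathcal Pg_\lambda=\mathcal P\Psi_\lambda$ and*

$$\|g_\lambda\|^2_{H^\sigma}\le C2^{j(2\sigma-n-1)},\qquad0\le\sigma\le r. \tag{5.1}$$

*Proof.* Let $F$ equal $\Psi_\lambda$ for $0\le x_n\le1/2$ and zero elsewhere. Choose $\chi\in C_c^\infty(]0,1/(2R)[)$ with $\chi\ge0$ and $\int\chi=1$. Define the commuting operators

$$S_iF(x)=\int\chi(t)F\big(x-t(\theta_i,1)\big)\,dt.$$

The function $\prod_i(I-S_i)F$ is supported in $0\le x_n\le1$. Its integral over every line of direction $(\theta_i,1)$ vanishes, for each $i$. Hence

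$$g=F-\prod_i(I-S_i)F=\sum_i\Big(\prod_{i'<i}(I-S_{i'})\Big)S_iF$$

has the same data as $F$. Each $S_i$ is a contraction on $H^\sigma$, so it suffices to estimate $S_iF$. In sheared coordinates,

$$S_iF(y+t\theta_i,t)=\int_0^{1/2}\chi(t-t')\Psi_\lambda(y+t'\theta_i,t')\,dt'.$$

The derivatives of order $l\le r$ of this function are at most $C2^{j(l-1)}$, and its support has measure at most $C2^{-j(n-1)}$. This gives the bound (5.1) for $g$ when $\sigma=0$ or $\sigma=r$. The other cases follow by interpolation.

Treat the part $1/2<x_n\le1$ in the same way with $\chi(-t)$, and add the two functions. □

For distributions $\nu,\tilde\nu$ on $\mathbb R$, define

$$d_j(\nu,\tilde\nu)=\sup\ {\rm TV}\Big(G+2\sum_{i=1}^Lx_iu_i,\ \ G+2\sum_{i=1}^L\tilde x_iu_i\Big). \tag{5.2}$$

Here $G$ is a standard Gaussian vector in a Euclidean space, $x_i\sim\nu$, $\tilde x_i\sim\tilde\nu$, and all variables are independent. The supremum is over all dimensions and all deterministic vectors with

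$$L\le j2^{jn},\qquad|u_i|^2\le j2^{-j},\qquad\sum_iu_i\otimes u_i\le I. \tag{5.3}$$

Lemma A.1 estimates $d_j$ in terms of moments. Our data contain no measurement noise, but the next result shows that a sparse Gaussian part of the object can supply $G$.

**Proposition 5.2.** *Let $\mu,\tilde\mu$ be admissible and $0<\bar s<r-n$. Let $\nu_j,\tilde\nu_j$ be the distributions of $2^{j\bar s}X_\lambda$ in the two models. Assume that $\sum_jd_j(\nu_j,\tilde\nu_j)<\infty$ and that, for large $j$,*

$$\nu_j\ge\tau_j\,\mathcal N(0,1/\tau_j),\qquad\tilde\nu_j\ge\tilde\tau_j\,\mathcal N(0,1/\tilde\tau_j),\qquad\tau_j,\tilde\tau_j\ge j^72^{-j}, \tag{5.4}$$

*where the first two inequalities are between measures. Replace $\nu_j$ and $\tilde\nu_j$ by $\mathcal N(0,1)$ for $j<j_0$. Then the total variation distance between the two distributions of $\mathcal Pf$ tends to zero as $j_0\to\infty$.*

*Proof.* Fix a cube containing all the measured segments. Let $\Lambda_j$ consist of the indices on scale $j$ whose wavelet supports meet it, and let $\Lambda=\bigcup_j\Lambda_j$. With $e_\lambda$ the standard basis, define

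$$A:\ell^2(\Lambda)\to\mathcal Y,\qquad Ae_\lambda=2^{-j\bar s}\mathcal P\Psi_\lambda.$$

Since $\|\mathcal P\Psi_\lambda\|^2\le C2^{-j(n+1)}$, the operator $A$ is Hilbert–Schmidt. Let $\Pi$ be the orthogonal projection onto $(\ker A)^\perp$, and put $u_\lambda=\Pi e_\lambda$. With $x_\lambda=2^{j\bar s}X_\lambda$,

$$\mathcal Pf=\sum_\lambda x_\lambda Au_\lambda,\qquad\sum_\lambda u_\lambda\otimes u_\lambda=\Pi.$$

For $\lambda\in\Lambda_j$, expand $2^{-j\bar s}g_\lambda=\sum_{\lambda'}c_{\lambda'}2^{-j'\bar s}\Psi_{\lambda'}$. The wavelet characterization of $H^{\bar s+n/2}$ and Lemma 5.1 give $\sum c_{\lambda'}^2\le C2^{-j}$. The restriction of $(c_{\lambda'})$ to $\Lambda$ differs from $e_\lambda$ by an element of $\ker A$. Hence

$$|u_\lambda|^2\le C2^{-j}.$$

If $j_0$ is large, every subfamily of $(u_\lambda)_{\lambda\in\Lambda_j}$, $j\ge j_0$, therefore satisfies (5.3).

Color the indices with $j\ge j_0$ red or blue by independent fair coins. Consider the intermediate array whose red coefficients have distribution $\tilde\nu_j$ and whose blue coefficients have distribution $\nu_j$. We compare it with the first model. The comparison with the second model is the same, with the colors and the models interchanged.

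By (5.4), we can generate a blue coefficient by first deciding, with probability $\tau_j$, to draw it from $\mathcal N(0,1/\tau_j)$. Let $\Gamma_j$ be the set of blue indices so selected. Each $\lambda\in\Lambda_j$ belongs to it independently with probability $\tau_j/2$. Put

$$\Pi_j=\sum_{\lambda\in\Lambda_j}u_\lambda\otimes u_\lambda,\qquad\Delta_j=\sum_{\lambda\in\Lambda_j}\Big(\frac2{\tau_j}\mathbf 1_{\Gamma_j}(\lambda)-1\Big)u_\lambda\otimes u_\lambda.$$

The matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) states that independent centered symmetric $D\times D$ matrices with $\|Y_i\|\le\kappa$ and $\|\sum\mathbb EY_i^2\|\le v$ satisfy

$$\mathbb P\Big(\Big\|\sum Y_i\Big\|\ge t\Big)\le2D\exp\Big(-\frac{t^2/2}{v+\kappa t/3}\Big).$$

For $\Delta_j$ we can take $D\le\#\Lambda_j$ and $\kappa=v=2j^{-6}$. This gives

$$\mathbb P(\|\Delta_j\|\ge j^{-2})\le2\,\#\Lambda_j\exp(-j^2/6).$$

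Thus, with probability tending to one as $j_0\to\infty$,

$$\sum_{j\ge j_0}\|\Delta_j\|\le\tfrac12. \tag{5.5}$$

Condition on the colors and on the sets $\Gamma_j$, and assume (5.5). The coefficients with $j<j_0$ and those in the sets $\Gamma_j$ contribute to the data a Gaussian vector, independent of the other coefficients. Its covariance is $A\Sigma A^*$, where

$$\Sigma=\sum_{j<j_0}\Pi_j+\frac12\sum_{j\ge j_0}(\Pi_j+\Delta_j)\ge\frac14\Pi.$$

For any $j$, this vector is therefore distributed as $\frac12AG_j$ plus an independent vector, where $G_j$ is standard Gaussian on the span of $(u_\lambda)_{\lambda\in\Lambda_j}$.

Total variation does not increase under a measurable map or under addition of an independent vector. So changing the red coefficients on scale $j$ from $\nu_j$ to $\tilde\nu_j$ changes the conditional distribution of the data by at most $d_j(\nu_j,\tilde\nu_j)$.

Make these changes successively for $j=j_0,j_0+1,\ldots$. The data converge in $\mathcal Y$, because in both models the orthogonal series over $\Lambda$ converges in $L^2$ almost surely. Total variation is lower semicontinuous under weak convergence, so the total change is at most $\sum_{j\ge j_0}d_j(\nu_j,\tilde\nu_j)$. This tends to zero. Averaging over the conditioning finishes the proof. □

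## 6 Completeness of the invariants

Two profiles are called *indistinguishable* if the following holds. For every finite family of views and every $\epsilon>0$, there are models with these profiles whose data distributions are within $\epsilon$ in total variation.

**Theorem 6.1.** *Let $s$ be a diffuse profile and $\tilde s$ any profile. They are indistinguishable if and only if*

$$I_k(s)=I_k(\tilde s)\quad\text{for all even }k. \tag{6.1}$$

*If (6.1) fails, then any two models with these profiles give mutually singular distributions to the image in every single view.*

*Proof.* The last statement, and hence the necessity of (6.1), follows from Theorem 4.1. Assume (6.1) and put $\bar s=s(2)=\tilde s(2)$. By (3.5), $\tilde s$ is diffuse as well. We construct models satisfying the assumptions of Proposition 5.2.

*Step 1: the moments to be matched.* Fix $0<t<1$ and a finite set $F\subset[1,\infty[$ containing $2$. Put

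$$z(p)=tp(\bar s-s(p)),\qquad\tilde z(p)=tp(\bar s-\tilde s(p)),\qquad 1\le p<\infty.$$

Call $(h,\beta)$ a *minorant* of $z$ if $\beta\ge0$ and $hp-\beta\le z(p)$ for all $p\ge1$.

As a function of $1/p$, the profile has at every point a supporting line with slope in $[0,n]$. The value of this line at $0$ is at least $s(\infty)\ge\bar s-1/2$. Thus each $p$ has a minorant $(h_p,\beta_p)$ with

$$h_pp-\beta_p=z(p),\qquad h_p\le t/2,\qquad\beta_p\le tn. \tag{6.2}$$

In particular, $z$ is convex and $z(p)-tp/2$ is nonincreasing. The same holds for $\tilde z$.

It follows that there is a least even integer $q$ for which

$$\max\{z(k),\tilde z(k)\}<\frac{k-n-1}2=k\delta_k \tag{6.3}$$

holds at $k=q$, and that (6.3) then holds for all $k\ge q$. Since $z(2)=0$, we have $q\ge4$. We claim that

$$z=\tilde z\quad\text{on }E=\{2,4,\ldots,q-2\}.$$

Indeed, (6.1) says that $\max\{z(k)/t,k\delta_k\}=\max\{\tilde z(k)/t,k\delta_k\}$. If $\delta_k\le0$, the claim follows from $z(k),\tilde z(k)\ge0$. If $\delta_k>0$ and $k\in E$, then the failure of (6.3) and $t<1$ show that the common maximum exceeds $k\delta_k$. The claim follows again.

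*Step 2: two cones.* For a measure $\pi_j$ on $\mathbb R$, define its normalized moment vector by

$$\Big(\frac{2^{-jz(k)}}{(k-1)!!}\int x^k\,d\pi_j\Big)_{k\in E}\in\mathbb R^E.$$

If $(h,\beta)$ is a minorant of $z$ and $v>0$, then the normalized moment vectors of

$$2^{-j\beta}\,\mathcal N(0,v^22^{2jh}) \tag{6.4}$$

converge to $(v^k\mathbf 1_B(k))_{k\in E}$ as $j\to\infty$. Here $B=\{k\in E:hk-\beta=z(k)\}$ is the contact set. Let $\mathcal C$ be the convex cone generated by all these limits, and define $\tilde{\mathcal C}$ similarly from $\tilde z$.

We show that the intersection of the closures of $\mathcal C$ and $\tilde{\mathcal C}$ spans $\mathbb R^E$. Given $k\in E$, take minorants of $z$ and $\tilde z$ whose contact sets $B$ and $\tilde B$ contain $k$.

Suppose that both sets have at most two elements. Divide each limit vector by $v^k$, and let $v\to0$ or $v\to\infty$, as appropriate. We see that the $k$th coordinate vector belongs to both closures.

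Suppose instead that one of the sets, say $B$, has at least three elements. The convex function $\tilde z(p)-hp+\beta$ then has three zeros, so it is nonnegative. Thus $(h,\beta)$ is a minorant of both functions, and the vectors $(v^l\mathbf 1_B(l))_{l\in E}$, $v>0$, belong to both cones. They span $\mathbb R^B$, which contains the $k$th coordinate vector.

The intersection of the closures is therefore a convex cone with an interior point $w\ne0$. A convex set in $\mathbb R^E$ and its closure have the same interior, so $w$ is interior to both $\mathcal C$ and $\tilde{\mathcal C}$.

*Step 3: exact matching.* Write $w=\sum_{i=1}^{\#E}w_i$, where the $w_i\in\mathcal C$ form a basis. Such vectors can be chosen near $w/\#E$. Each $w_i$ is the limit of the normalized moment vectors of measures $\pi_{i,j}$ that are fixed finite positive combinations of the measures (6.4). Put also

$$\pi_{0,j}=\sum_{p\in F}2^{-j\beta_p}\,\mathcal N(0,2^{2jh_p}),$$

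and let $w_0$ be the corresponding limit.

For small $\eta>0$, the vector $w-\eta w_0$ has positive coordinates in the basis $(w_i)$. By continuity of matrix inversion, for large $j$ there are bounded positive numbers $c_{i,j}$ such that

$$\pi_j=\eta\pi_{0,j}+\sum_ic_{i,j}\pi_{i,j}$$

has normalized moment vector exactly $w$. Construct $\tilde\pi_j$ in the same way, with the same $\eta$.

The total masses are bounded. Multiply both measures by a small constant $\eta'>0$, and add atoms at zero to obtain probability distributions. Finally, dilate both by $(\eta\eta')^{-1/2}$, and call the results $\nu_j$ and $\tilde\nu_j$. They are symmetric and have the same moments of orders less than $q$. For all $p\ge1$,

$$\int|x|^pd\nu_j\le C_p2^{jz(p)},\qquad\int|x|^pd\tilde\nu_j\le C_p2^{j\tilde z(p)}. \tag{6.5}$$

For all sufficiently large $j$, they have the following three properties.

(i) $d_j(\nu_j,\tilde\nu_j)\le j^{-2}$. This follows from (6.3), (6.5) and Lemma A.1.

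(ii) Condition (5.4) holds. Indeed, $z(2)=0$ gives $\beta_2=2h_2\le t<1$, so we can take $\tau_j=\eta\eta'2^{-j\beta_2}$. The same applies to $\tilde\nu_j$.

(iii) For independent $x_i\sim\nu_j$, with probability at least $1-j^{-2}$,

$$\Big|\frac1j\log_2\Big(2^{-jn}\sum_{i=1}^{2^{jn}}|x_i|^p\Big)-z(p)\Big|\le1-t\quad\text{for all }p\in F,$$

and likewise for $\tilde\nu_j$ and $\tilde z$. The upper bound follows from (6.5) and Markov's inequality. For the lower bound, the number of $i$ with $|x_i|\ge2^{jh_p}$ is binomial with mean at least $c2^{j(n-\beta_p)}$. This grows exponentially by (6.2). By Chebyshev's inequality, the number is at least half its mean except with exponentially small probability.

*Step 4: letting $t\to1$.* For $l=2,3,\ldots$, carry out the construction with $t=1-1/l$ and $F=F_l$, where the sets $F_l$ increase to $\mathbb Q\cap[1,\infty[$. Choose increasing integers $J_l$ such that the $l$th construction satisfies (i)–(iii) for $j\ge J_l$. Use it on the scales $J_l\le j<J_{l+1}$, and use $\mathcal N(0,1)$ for $j<J_2$.

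Let $\mu_j$ and $\tilde\mu_j$ be the dilations of the resulting distributions by $2^{-j\bar s}$. By (iii) and the Borel–Cantelli lemma, $s_\mu=s$ and $s_{\tilde\mu}=\tilde s$ at rational points, and hence everywhere by continuity. By (i) and (ii), Proposition 5.2 applies. Changing finitely many scales does not change a profile, so $s$ and $\tilde s$ are indistinguishable. □

## 7 Consequences for the choice of the Besov prior

We say that a family of views *determines* $s(p)$ if some Borel function of $\mathcal Pf$ equals $s_\mu(p)$ almost surely for every admissible $\mu$.

**Theorem 7.1.** *Let $1\le p\le\infty$. A finite nonempty family of views determines $s(p)$ if and only if $p$ is an even integer and $p\le n+1$.*

*Proof.* For such $p$ we have $I_p(s)=s(p)$, and Theorem 4.1 applies. For the other $p$, by Theorem 6.1 it suffices to find two diffuse profiles that have the same invariants and differ at $p$. We describe them as functions of the reciprocal exponent $u\in[0,1]$.

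Suppose that $p$ is finite and not an even integer. Take the strictly concave, increasing profile

$$s=\tfrac18+u-\tfrac12u^2,$$

for which $s(2)=1/2$. If $p<2$, let $\tilde s=\min(s,1/2)$. If $k<p<k+2$ with $k\ge2$ even, obtain $\tilde s$ by replacing $s$ with its chord on $1/(k+2)\le u\le1/k$. The two profiles agree at all even integers and differ at $p$.

Suppose that $n+1<p\le\infty$. Take

$$s=\tfrac12,\qquad\tilde s=\tfrac12-\max\Big\{0,\frac1{n+1}-u\Big\}.$$

Since $\delta_k=\frac{n+1}2\big(\frac1{n+1}-\frac1k\big)$, both profiles have $I_k=1/2-\delta_k^+$. They differ at $p$. □

*Remark.* All profiles in this proof have $s(\infty)>0$, so the objects are Hölder continuous. If the two data distributions are within $\epsilon$, then under one of the models any estimator has error at least $|s(p)-\tilde s(p)|/2$ with probability at least $(1-\epsilon)/2$. This remains true when independent measurement noise is added.

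For the sparsity promoting range $p<2$, the remaining uncertainty can be computed.

**Corollary 7.2.** *Let $1\le p<2$. Every profile satisfies*

$$I_2\le s(p)\le I_2+\Big(\frac4p-2\Big)(I_2-I_4). \tag{7.1}$$

*If $s$ is diffuse, every number in this interval equals $\tilde s(p)$ for some profile $\tilde s$ indistinguishable from $s$.*

*Proof.* By concavity, the slope of the profile on $1/2\le u\le1$ lies between $0$ and $4(s(2)-s(4))\le4(I_2-I_4)$. This proves (7.1).

Let $s$ be diffuse, and suppose first that $I_4=s(4)$. Keep $s$ on $u\le1/4$ and replace it by its chord on $[1/4,1/2]$. Continue it affinely on $[1/2,1]$ with any slope in $[0,4(I_2-I_4)]$. The values at even integers do not change, so Theorem 6.1 applies.

Suppose then that $I_4<s(4)$. This forces $\delta_4>0$, so $n=2$ and $I_2-I_4=1/8$. For any diffuse profile, $k(s(k)-s(2)+1/2)$ is nondecreasing in $k$, by concavity and (3.4). The inequality $s(k)\ge s(2)-\delta_k$ says that this quantity is at least $(n+1)/2$. So if the inequality holds at $k=4$, then $I_k=s(2)-\delta_k$ for all even $k\ge4$.

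This applies to $s$ and to the profiles $\tilde s=s(2)+\beta(u-1/2)$ with $0\le\beta\le1/2$. They are indistinguishable by Theorem 6.1, and the values $\tilde s(p)$ fill the interval. □

In the *threshold distribution model*, the orthonormal wavelet coefficients $2^{-jn/2}X_\lambda$ have distribution $\mathcal N(0,\sigma_j^2)$ with probability $\tau_j$ and are zero otherwise. For all sufficiently large $j$,

$$\sigma_j=C_\sigma2^{-\alpha j},\qquad\tau_j=\min(1,C_\tau2^{-\beta j}),\qquad0\le\beta<n.$$

Its profile is

$$s(p)=\alpha-\frac n2+\frac\beta p \tag{7.2}$$

(Abramovich et al., 1998; Vänskä et al., 2009, Theorem 3.1).

**Theorem 7.3.** *Consider admissible threshold distribution models.*

*i) If $n\ge3$, one image determines $\alpha$ and $\beta$, and hence $s(p)$ for every $p$.*

*ii) If $n=2$, one image determines $s(2)$ and $\max(\beta,1/2)$.*

*iii) Let $n=2$, $0<\bar s<r-2$ and $\beta,\tilde\beta\in[0,1/2[$. For every finite family of views and every $\epsilon>0$, there are two threshold distribution models, with exponents $\beta$ and $\tilde\beta$ and with $s(2)=\bar s$, whose data distributions are within $\epsilon$ in total variation.*

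*Proof.* By (7.2),

$$I_2=\alpha+\frac{\beta-n}2,\qquad4(I_2-I_4)=\max\Big\{\beta,\frac{3-n}2\Big\}.$$

So i) and ii) follow from Theorem 4.1.

For iii), take $C_\sigma=C_\tau=1$. The variable $2^{j\bar s}X_\lambda$ then has distribution $\mathcal N(0,2^{\beta j})$ with probability $2^{-\beta j}$ and is zero otherwise. Hence (5.4) holds and the variance is one. For even $k$, the $k$th moment is $(k-1)!!\,2^{j\beta(k-2)/2}$. For $k\ge4$,

$$\frac{\beta(k-2)}2<\frac{k-2}4\le\frac{k-3}2.$$

The same holds for $\tilde\beta$. Apply Lemma A.1 with $q=4$, and then Proposition 5.2. □

## 8 Conclusions

For admissible models with unknown coefficient distributions, finitely many X-ray images identify the critical Besov smoothness only at the even integers $p\le n+1$. In particular, it is not identified for any $1\le p<2$. In this range one image gives the interval (7.1). For diffuse profiles, no finite number of further views shortens that interval uniformly over the models.

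A parametric assumption can restore identifiability, and then the dimension matters. In three dimensions, the second and fourth cumulants of one radiograph identify the decay exponents of the threshold distribution model. In the plane, a sparse object with $0<\beta<1/2$ can produce data arbitrarily close in distribution to those of a Gaussian object.

The positive results concern noiseless images of unlimited resolution and give no error bounds at a fixed resolution. The independence of the coefficients and the slab geometry are used in the proofs. When $s(\infty)<s(2)-1/2$, the numbers $I_k$ are still determined, but we do not claim that they exhaust the available information.

## A On linear images of product distributions

**Lemma A.1.** *Let $q\ge2$ be even, and let $\nu_j,\tilde\nu_j$ be symmetric distributions with equal moments of orders less than $q$. Assume that for every even $k\ge q$ their $k$th moments are at most $C_k2^{j\zeta_k}$, where*

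$$\zeta_k<\frac{k-n-1}2,\qquad\lim_{k\to\infty}\Big(\zeta_k-\frac k2\Big)=-\infty.$$

*Then $d_j(\nu_j,\tilde\nu_j)$ decays exponentially in $j$.*

*Proof.* Fix $j$ and vectors satisfying (5.3), and put $\varrho=j2^{-j}$. Let $\nu,\tilde\nu$ be the dilations of $\nu_j,\tilde\nu_j$ by $2$, and set

$$M_k=\frac12\int|x|^k\,d(\nu+\tilde\nu).$$

Hölder's inequality gives $M_kM_l\le M_{k+l}$. We prove that, for every even $K\ge q$, the distance in (5.2) is at most

$$C_K\Big(\sum_{\substack{q\le k<K\\ k\text{ even}}}M_k\,(L\varrho^{k-1})^{1/2}+M_KL\varrho^{K/2}\Big). \tag{A.1}$$

Up to powers of $j$, the terms are bounded by $C2^{j(\zeta_k-(k-n-1)/2)}$ and $C2^{j(\zeta_K+n-K/2)}$. So the lemma follows by fixing a large $K$.

The proof of (A.1) uses a cumulant expansion of the kind found in Barbour (1986). Let $\gamma$ be the density of $G$. For $0\le t\le1$, put $\nu^t=(1-t)\nu+t\tilde\nu$. Let $p_t$ be the density of $G+\sum x_iu_i$ with independent $x_i\sim\nu^t$, and let $p_{t,i}$ be the density with the $i$th term omitted. Then

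$$\partial_tp_t=\sum_i\int p_{t,i}(\cdot-xu_i)\,d(\tilde\nu-\nu)(x). \tag{A.2}$$

Define $c_k=c_k(t)$ by the identity of formal power series

$$\sum_k\frac{w^k}{k!}\int x^kd(\tilde\nu-\nu)=\Big(\sum_kc_kw^k\Big)\Big(\sum_k\frac{w^k}{k!}\int x^kd\nu^t\Big). \tag{A.3}$$

Then $c_k=0$ if $k<q$ or $k$ is odd, and $|c_k|\le C_kM_k$ by induction.

Let $D_i=-u_i\cdot\nabla$. Comparing coefficients in

$$\int\frac{\gamma(y-wu)\gamma(y-w'u')}{\gamma(y)}\,dy=\exp(ww'\,u\cdot u')$$

gives

$$\int\frac{D_i^k\gamma\;D_{i'}^k\gamma}{\gamma}\,dy=k!\,(u_i\cdot u_{i'})^k. \tag{A.4}$$

Both $p_t$ and $p_{t,i}$ are convolutions of $\gamma$ with probability measures. In particular, (A.4) and the Cauchy–Schwarz inequality give $\|D_i^Kp_{t,i}\|_{L^1}\le\sqrt{K!}\,\varrho^{K/2}$.

Taylor's formula in $L^1$ now yields

$$\int p_{t,i}(\cdot-xu_i)\,d(\tilde\nu-\nu)=\sum_{l<K}\frac{D_i^lp_{t,i}}{l!}\int x^ld(\tilde\nu-\nu)+O(M_K\varrho^{K/2}),$$

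and, for $k<K$,

$$D_i^kp_t=\sum_{l<K-k}\frac{D_i^{k+l}p_{t,i}}{l!}\int x^ld\nu^t+O(M_{K-k}\varrho^{K/2}).$$

The errors are in $L^1$, with constants depending only on $K$. By (A.2) and (A.3),

$$\Big\|\partial_tp_t-\sum_{k<K}c_k\sum_iD_i^kp_t\Big\|_{L^1}\le C_KM_KL\varrho^{K/2}.$$

For even $k\ge2$, the convolution structure, (A.4) and (5.3) give

$$\Big\|\sum_iD_i^kp_t\Big\|_{L^1}^2\le\Big\|\sum_iD_i^k\gamma\Big\|_{L^1}^2\le k!\sum_{i,i'}(u_i\cdot u_{i'})^k\le k!\,\varrho^{k-2}\sum_i|u_i|^2\le k!\,L\varrho^{k-1}.$$

Integrating $\|\partial_tp_t\|_{L^1}$ over $0\le t\le1$ proves (A.1). □
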